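# Learning from Noisy Examples under Drifting Distributions: an Iterated-Logarithm Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentile and Helmbold showed that classification noise can cost a factor $\log 1/\epsilon$ in sample size. Their bound $O(\epsilon^2/d)$ on the rate of distribution drift that a noisy learner can tolerate has no such factor. This paper shows how far the drift bound can be improved. Fix the confidence and a noise rate in $(0,1/2)$, and let $\epsilon$ be small. For every $d$ we construct a class of VC-dimension $d$ on which a learner that is not told the distributions tolerates drift only $O\big(\epsilon^2/(d(\log\log 1/\epsilon)^{d/(d+1)})\big)$. We also show that every class of VC-dimension $d$ tolerates drift $\Omega\big(\epsilon^2/(d\log\log 1/\epsilon)\big)$. The two bounds match when $d\ge\log\log\log 1/\epsilon$. If the learner is told the distributions, drift $\Omega(\epsilon^2/d)$ is always tolerable.

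## 1 Introduction

When the distribution of instances changes over time, a long history of examples does not guarantee an accurate hypothesis, because the current distribution may weight regions that have seldom been observed. Bartlett [2] formalized this by fixing a target concept and letting the distribution move by at most $\gamma$ in total variation between consecutive examples. The basic question is how large $\gamma$ can be if a class of VC-dimension $d$ is to be learned to accuracy $\epsilon$. Without noise the answer is $\Theta(\epsilon^2/d)$. Barve and Long [3] came within a logarithmic factor of this rate, and Long [10] removed that factor.

Gentile and Helmbold [6] proved two relevant results for the classification noise model of Angluin and Laird [1], where each label is flipped with probability $\eta$. First, in the absence of drift, a constant noise rate raises the sample size for unions of intervals from order $d/\epsilon$ to order $(d/\epsilon)\log(1/\epsilon)$ [6, Theorem 6]. (Zhivotovskiy and Hanneke [15] later related this factor to local entropy.) Second, drift of order $\epsilon^2(1-2\eta)^2/d$ makes noisy learning impossible [6, Theorem 7].

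More recently, Ma, Cao, Diakonikolas and Diakonikolas [11] studied a more general model, with bounded noise and a target that may also drift. For constant noise rates their bounds give the rate $\epsilon^2/d$ up to logarithmic factors, which are left undetermined.

One might expect the two results of [6] to combine into a drift bound of order $\epsilon^2/(d\log(1/\epsilon))$. They do combine for a learner that keeps only the latest $O(\epsilon/\gamma)$ examples, since the sample size bound applies to its window. We show that the answer for unrestricted learners is different, and that it depends on whether the distributions are known.

Our main result concerns *unknown* distributions, as in [2, 3, 10]. For any fixed $\eta\in(0,1/2)$ and small $\epsilon$, we give a class of VC-dimension $d$ on which the drift bound of [6] improves by a factor of order $(\log\log 1/\epsilon)^{d/(d+1)}$ (Theorem 7). Thus Long's noise-free rate fails at every constant positive noise rate. A factor of order $\sqrt{\log\log 1/\epsilon}$ is lost already on half-planes and on axis-parallel rectangles in the plane (Corollary 8).

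We then give a learner that loses at most a factor of order $\log\log 1/\epsilon$ on any class (Theorem 12). When $d\ge\max\{86,\log\log\log 1/\epsilon\}$, $\epsilon<1/16$ and the failure probability is $\delta\le 1/40$, this determines the worst-case tolerable drift at every noise rate in $(0,1/2)$. Up to absolute constants it is

$$\epsilon^2\Big/\left(\frac{d+\log(1/\delta)}{(1-2\eta)^2}+d\log\Big(2+\frac{\log(1/\epsilon)}{\log(1/\eta)}\Big)\right)$$

(Corollary 13). For fixed $d$ and $\eta$, our bounds still differ by a factor of order $(\log\log 1/\epsilon)^{1/(d+1)}$.

The definition of learning in [6] lets the learner *know* the distributions. In that model we show that the second term in the denominator disappears (Theorem 11). The bound $\epsilon^2(1-2\eta)^2/d$ of [6] is then optimal at constant confidence.

Section 2 gives the definitions. Section 3 describes the hard class and the adversary, and Section 4 bounds what the sample reveals about the target. Section 5 derives the lower bound and the two upper bounds. Two technical lemmas are proved in the appendix.

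## 2 Preliminary definitions and notation

We write $\log$ for $\log_2$, $\ln$ for the natural logarithm, $\mathcal H$ for the binary entropy function, and $a_+$ for $\max\{a,0\}$. A concept class $\mathcal C$ is a family of subsets of a domain $\mathcal X$. We make the usual measurability assumptions. The distance between two distributions is
$$\mathrm{dist}(\mathcal P,\mathcal P')=\sup_A|\mathcal P(A)-\mathcal P'(A)|,$$
and the distance between two random variables is the distance between their distributions.

It is convenient to index examples by their *age*, so that example $0$ is the most recent. A sequence $\mathcal P_0,\dots,\mathcal P_{m-1}$ is *$\gamma$-admissible* if $\mathrm{dist}(\mathcal P_t,\mathcal P_{t+1})\le\gamma$ for all $t$. The instances $X_t\sim\mathcal P_t$ are independent. Each is labeled by the target $c\in\mathcal C$, and each label is then flipped independently with probability $\eta$. Throughout, $0<\eta<1/2$, $0<\epsilon,\delta<1$ and $d\ge1$.

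A *learning function* maps the ordered noisy sample $\hat S$ and finitely many independent random bits to a hypothesis $H\subseteq\mathcal X$, which need not belong to $\mathcal C$. It may depend on $\mathcal C$ and on all numerical parameters. It *succeeds* for a target and a sequence if
$$\Pr\big(\mathcal P_0(H\Delta c)<\epsilon\big)>1-\delta .$$

**Definition 1** *The class $\mathcal C$* tolerates known drift $\gamma$ *if, for some $m$, each $\gamma$-admissible sequence of length $m$ has a learning function that succeeds for all targets. It* tolerates unknown drift $\gamma$ *if, for some $m$, a single learning function succeeds for all such sequences and all targets. We denote the suprema of the tolerated rates by $\gamma_{\rm kn}(\mathcal C)$ and $\gamma_{\rm un}(\mathcal C)$.*

Clearly $\gamma_{\rm un}\le\gamma_{\rm kn}$. Our bounds are stated in terms of
$$K_0=\frac{d+\log(1/\delta)}{(1-2\eta)^2},\qquad z=\frac{\log(1/\epsilon)}{\log(1/\eta)},\qquad \ell=\log(2+z).$$
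From here on, constants hidden in asymptotic notation are absolute unless stated otherwise. We use the following two published results.

**Lemma 1** *[9] If $\mathcal F\subseteq\{0,1\}^N$ has VC-dimension at most $d$ and its members differ pairwise in at least $k$ coordinates, where $0<k\le N$, then $|\mathcal F|\le e(d+1)(2eN/k)^d$.* □

**Lemma 2** *[6, Theorem 7, part 1] If $\mathcal C$ has VC-dimension $d\ge86$, $\epsilon<1/16$ and $\delta\le1/40$, then $\gamma_{\rm kn}(\mathcal C)\le 640\,\epsilon^2(1-\mathcal H(\eta))/(d-2)$.* □

## 3 The method of layered distributions

An adversary needs about $\epsilon/\gamma$ steps to move mass $\epsilon$ onto the target. During that time about $\epsilon^2/\gamma$ instances land in the target. To defeat the learner with a small $\gamma$, the adversary must therefore hide many positive examples.

We spread these examples over layers, and hide them among negative examples whose labels were flipped. Informally, layer $i$ supplies about $R_i$ recent negative examples. Since their mass also had to arrive slowly, the layer has supplied about $R_i^2$ examples in all. The target will occupy a fraction $1/Q_i\ll 1/R_i^2$ of the layer, so that all of these examples miss it.

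To keep the VC-dimension small, the target's position in each layer refines its position in the previous one. Only a fraction $1/Q_{i-1}$ of layer $i$ is then useful as cover, so we need $R_i\gg Q_{i-1}\gg R_{i-1}^2$. The total mass limits $R_i$ to about $1/\epsilon$, which leaves room for about $\log\log1/\epsilon$ layers.

We now give the construction. In this section and the next, assume $\epsilon\le\eta^{32}$, that is, $z\ge32$. Set
$$L=\lfloor(\log z)/5\rfloor,\qquad b=\min\{d,L\},\qquad M=\lfloor d/b\rfloor .$$
Let $q$ be the power of two with $100L^3/\eta\le q<200L^3/\eta$, and let $\mathbb F$ be the field with $q$ elements. Put $k_i=3(2^i-1)$ and $Q_i=q^{k_i}$ for $i\ge0$. For $i\ge1$ put $R_i=qQ_{i-1}$, so that $Q_i=qR_i^2$.

The domain consists of a point $\star$, which belongs to no concept, and of the *cells*
$$\mathcal X_{s,i}=\{(s,i)\}\times\mathbb F\times\mathbb F^{k_i},\qquad s=1,\dots,M,\quad i=1,\dots,L .$$
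The point $(s,i,a,y)$ has *copy* $s$, *layer* $i$ and *abscissa* $a$. A concept is specified by giving, for each copy $s$, polynomials $\theta^s_1,\dots,\theta^s_{k_L}$ over $\mathbb F$ of degree less than $b$. It contains $(s,i,a,y)$ exactly when
$$y=(\theta^s_1(a),\dots,\theta^s_{k_i}(a)).$$
Call this class $\mathcal C_{d,L,q}$.

To obtain one class for all $\epsilon$ and $\eta$, we place the classes $\mathcal C_{d,L,q}$ for the various $L$ and $q$ on disjoint domains. Let $\mathcal C_d$ consist of all their concepts, together with all subsets of $d$ further points.

**Lemma 3** *The class $\mathcal C_d$ has VC-dimension $d$.*

*Proof.* The $d$ further points are shattered. A shattered set of $d+1$ points would be contained in a concept of some $\mathcal C_{d,L,q}$. Since $d\ge Mb$, some $b+1$ of these points lie in the same copy $s$.

If two of them share an abscissa, they lie in different layers, and every concept containing the one in the later layer contains the other. Otherwise, choose one whose layer $i$ is smallest. The remaining $b$ points determine $\theta_1^s,\dots,\theta^s_{k_i}$ by interpolation, so every concept containing them contains the chosen point. In both cases the set is not shattered. □

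Given $c\in\mathcal C_{d,L,q}$, let $U_{s,i}$ be uniform on $\mathcal X_{s,i}$ and let $U^c_{s,i}$ be uniform on $c\cap\mathcal X_{s,i}$. Set
$$p=\frac{4\epsilon}{ML},\qquad \lambda=\frac{b\,L^{-1/(b+1)}}{100},\qquad T=\frac\lambda p,$$
$$v(t)=p\,(1-t/T)_+,\qquad u_i(t)=p\,(R_i-t/T)_+ .$$
The adversary uses the sequence
$$\mathcal P_t=\sum_{s,i}\Big(u_i(t)\,U_{s,i}+v(t)\,U^c_{s,i}\Big)+\text{(the remaining mass on $\star$)}. \tag{1}$$
We call an example *background* if it is drawn from a component $U_{s,i}$, and *planted* if it is drawn from a component $U^c_{s,i}$. The learner is not told which component produced an example.

**Lemma 4** *Each $\mathcal P_t$ in (1) is a probability distribution with $\mathcal P_t(\star)\ge1/2$. The sequence is $\gamma$-admissible for $\gamma=12800\,\epsilon^2/(dL^{d/(d+1)})$. Moreover,*
$$\sum_t v(t)\le\lambda,\qquad \sum_t u_i(t)\le\lambda R_i^2,\qquad u_i(t)\ge R_i\,v(t). \tag{2}$$

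*Proof.* We have $\log q\le(9+3\log L)\log(1/\eta)\le9L\log(1/\eta)$ and $3\cdot2^{L-1}\cdot9L\le32^L\le z$. Hence
$$q^2R_L=q^{3\cdot2^{L-1}}\le1/\epsilon .$$
The cells therefore have total mass at most $MLp(R_L+1)\le8\epsilon R_L\le8/q^2\le1/2$.

From one age to the next, each of the $2ML$ components passes mass at most $p/T$ to $\star$. So the drift is at most
$$\frac{2MLp}{T}=\frac{32\epsilon^2}{\lambda ML}=\frac{3200\,\epsilon^2}{Mb\,L^{b/(b+1)}} .$$
Here $Mb\ge d/2$. Also, either $b=d$, or $b=L$ and $L^{b/(b+1)}\ge L/2$. This gives the stated $\gamma$.

Finally, $T\ge1/(400\epsilon)\ge1$, and $\sum_{t\ge0}(1-t/a)_+\le a$ for every real $a\ge1$. Taking $a=T$ and $a=R_iT$ gives the first two parts of (2). The third is immediate from the definitions. □

## 4 Bounding what the sample reveals about a cell

In this section all the polynomials are independent and uniformly random, and the sample is drawn according to (1). The sample size $m$ and the learning function are arbitrary. We will often use $\lambda\le L/100$ and $q\ge100L^3/\eta\ge200L^3$.

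Fix a copy $s$, and condition throughout on the polynomials of the other copies. Let
$$W_j=(\theta^s_k:\ k_{j-1}<k\le k_j)$$
be the polynomials that first appear in layer $j$. Let $G_j$ be the set of points $(s,j,a,y)$ with $y_k=\theta^s_k(a)$ for all $k\le k_{j-1}$. Then $G_j$ is determined by $W_{<j}=(W_1,\dots,W_{j-1})$, and
$$U_{s,j}(G_j)=1/Q_{j-1},\qquad U_{s,j}(c)=1/Q_j .$$

A random polynomial of degree less than $b$ takes independent uniform values at any $b$ or fewer distinct arguments. This property, familiar from secret sharing [13], has the following consequence.

**Fact 1:** Fix $W_{<j}$ and at most $b$ distinct abscissae. The points of $c\cap\mathcal X_{s,j}$ with these abscissae are independent, and each is uniform among the points of $G_j$ with its abscissa.

We remove the planted examples one layer at a time, by a hybrid argument [7]. For $j=1,\dots,L$, let $\hat S_j$ be generated like $\hat S$ but with two changes.

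1) Each background example of copy $s$ gets label $1$ with probability $\eta$, whether or not it lies in $c$.

2) Each planted example of copy $s$ in a layer after $j$ is replaced by $\star$, with label $1$ with probability $\eta$.

**Lemma 5** *For each $i$, the distance between $(W_{\le i},\hat S)$ and $(W_{\le i},\hat S_i)$ is at most $0.013$.*

*Proof.* Given the target, we can couple $\hat S$ and $\hat S_L$ so that they agree unless a background instance of copy $s$ lies in $c$. By (2), this has probability at most
$$\sum_j\lambda R_j^2/Q_j=L\lambda/q\le0.001.$$
It now suffices to show that, for each $j>i$ and each value of $W_{<j}$, the conditional distributions of $\hat S_j$ and $\hat S_{j-1}$ are within distance $0.012/L$.

Let $\hat S'_j$ be generated like $\hat S_j$, except that the planted instances of cell $(s,j)$ are drawn independently and uniformly from $G_j$. Their labels are still $1$ with probability $1-\eta$. Let $N$ be their number.

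In $\hat S_j$, the polynomials $W_j$ affect only these $N$ instances. By Fact 1, we can couple $\hat S_j$ and $\hat S_j'$ so that they agree unless $N>b$ or two of the $N$ abscissae coincide. Since $N$ is a sum of independent indicators with mean at most $\lambda$,
$$\Pr(N>b)\le\frac{\lambda^{b+1}}{(b+1)!}\le\Big(\frac{e\lambda}{b+1}\Big)^{b+1}\le\frac{(e/100)^{b+1}}{L}\le\frac{0.001}{L}. \tag{3}$$
Two abscissae coincide with probability at most $\lambda^2/(2q)\le0.001/L$.

Next we compare $\hat S'_j$ with $\hat S_{j-1}$. Given $W_{<j}$, both consist of independent examples. At age $t$, the distribution for $\hat S_j'$ arises from that for $\hat S_{j-1}$ by moving mass $v(t)$ from $\star$ to $G_j$. Under $\hat S_{j-1}$, each labeled point of $G_j\times\{0,1\}$ has probability at least $\eta\,u_j(t)/(Q_{j-1}|G_j|)$, and $\star$ has probability at least $1/2$. When $v(t)>0$, the $\chi^2$-divergence of the first distribution from the second is therefore at most
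$$\frac{v(t)^2Q_{j-1}}{\eta\,u_j(t)}+2v(t)^2\le\frac{2v(t)}{\eta q}.$$
Here we used (2) and $pq=u_1(0)\le1/2$. When $v(t)=0$ the two distributions are equal.

Relative entropy, in nats, is at most the $\chi^2$-divergence and adds over independent examples. For the whole sample it is thus at most $2\lambda/(\eta q)$. Pinsker's inequality bounds the distance between $\hat S_j'$ and $\hat S_{j-1}$ by $\sqrt{\lambda/(\eta q)}\le0.01/L$. Adding the three contributions completes the proof. □

**Lemma 6** *Call the cell $(s,i)$* learned *if $\mathcal P_0\big((H\Delta c)\cap\mathcal X_{s,i}\big)<p/2$. Each cell is learned with probability at most $0.06$.*

*Proof.* Call a hypothesis *small* if $U_{s,i}(H)\le1/R_i$. This property does not refer to the target. The error within the cell is at least
$$pR_i\,U_{s,i}(H\setminus c)+p\,\big(1-U^c_{s,i}(H)\big).$$
If the cell is learned, then $U^c_{s,i}(H)>1/2$. Also $U_{s,i}(H)\le1/(2R_i)+1/Q_i$, so $H$ is small. Drawing a fresh point $Z$ from $U^c_{s,i}$, we obtain
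$$\Pr(\text{the cell is learned})\le2\Pr(H\text{ is small and }Z\in H). \tag{4}$$

The point $Z$ is a function of $W_{\le i}$ and an independent uniform abscissa. By Lemma 5, running the learner on $\hat S_i$ instead of $\hat S$ changes the probability on the right of (4) by at most $0.013$.

Now treat $Z$ as one more planted instance of cell $(s,i)$. Replace it, and the $N$ planted instances of this cell in $\hat S_i$, by independent uniform points of $G_i$. By Fact 1, this changes the probability by at most the chance that $N\ge b$ or that two of the $N+1$ abscissae coincide. That chance is at most
$$\frac\lambda b+\frac{\lambda^2/2+\lambda}{q}\le0.011 .$$

After the replacement, and given $W_{<i}$, the point $Z$ is uniform on $G_i$ and independent of $H$. A small hypothesis contains it with probability at most $Q_{i-1}/R_i=1/q\le0.005$. The right side of (4) is therefore at most $2(0.013+0.011+0.005)<0.06$. □

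## 5 Applications

We first apply Lemma 6 to unknown drift. We then give learners for both models, which limit any further improvement.

### 5.1 A lower bound for unknown distributions

**Theorem 7** *Let $d\ge1$, $\epsilon\le\eta^{32}$, $L=\lfloor(\log z)/5\rfloor$ and*
$$\gamma=\frac{12800\,\epsilon^2}{d\,L^{d/(d+1)}} .$$
*For every $m$ and every learning function, there are a target in $\mathcal C_d$ and a $\gamma$-admissible sequence for which $\Pr(\mathcal P_0(H\Delta c)\ge\epsilon)>7/8$. Consequently, for $\delta\le7/8$,*
$$\gamma_{\rm un}(\mathcal C_d)=O\Big(\frac{\epsilon^2}{d\,\ell^{\,d/(d+1)}}\Big).$$

*Proof.* Choose the target at random as in Section 4 and use the sequence (1), which is $\gamma$-admissible by Lemma 4. By Lemma 6 and Markov's inequality, the probability that at least half of the $ML$ cells are learned is at most $0.12$. Otherwise the error is at least $(ML/2)(p/2)=\epsilon$.

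Some fixed target, with its sequence, therefore gives error at least $\epsilon$ with probability at least $0.88$. The last statement follows because $L\ge(\log z)/10\ge\ell/11$ when $z\ge32$. □

The case $d=1$ of the construction can be drawn in the plane.

**Corollary 8** *Let $\mathcal C$ be the class of half-planes, or of axis-parallel rectangles, in $\mathbb R^2$. If $\epsilon\le\eta^{32}$ and $\delta\le7/8$, then $\gamma_{\rm un}(\mathcal C)=O(\epsilon^2/\sqrt\ell)$.*

*Proof.* When $d=1$ there is one copy and the polynomials are constants. A concept is then a string in $\mathbb F^{k_L}$, and it contains $(1,i,a,y)$ exactly when $y$ is a prefix of that string. Number the strings $1,\dots,Q_L$ in lexicographic order. The concepts containing a given point form an interval $[w_1,w_2]$. To $\star$ we assign $[0,0]$.

For half-planes, map the point to $(w_1+w_2,\,w_1w_2)$ and concept number $w$ to $\{(x_1,x_2):w^2-wx_1+x_2\le0\}$. For rectangles, map the point to $(w_1,w_2)$ and the concept to $[0,w]\times[w,Q_L]$. Both maps preserve membership.

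Mapping the distributions forward does not increase their distances, and pulling a hypothesis back preserves its error. The proof of Theorem 7 therefore applies. □

### 5.2 Known distributions

Both upper bounds split the history into blocks of geometrically increasing length. The savings from the longer blocks outweigh their logarithmic costs. Hanneke, Wang and Xu [8] use a similar summation, over regions with different noise levels, to remove a logarithm under Tsybakov noise.

Set $\alpha=\epsilon/30000$, $J=\lceil\log(1/\alpha)\rceil$ and $g=2\lceil14\log(1/\eta)\rceil$. Thus $g$ is even and $28\le28\log(1/\eta)\le g\le30\log(1/\eta)$. Let $K\ge K_0$ be such that $n=K/\alpha$ is an integer, and put
$$n_j=2^jn,\qquad r_j=300K(j+1),\qquad \xi_j=\log(1/\delta)+j+3 .$$
For $j=0,\dots,J$, *block $j$* consists of the $n_j$ examples with ages $n_j\le t<2n_j$. The blocks fit into a sample of size $2n_J=O(K/\epsilon^2)$.

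Using $d\log(K/d)\le K$ and $\xi_j\le4K(j+1)$, direct calculation gives
$$\sum_{j=0}^J2^{-\xi_j}<\frac\delta4,\qquad \sum_{l\ge j}\frac{r_l}{n_l}\le\frac{4r_j}{n_j},\qquad d\log\frac{2eK2^{2j+1}}{d}+\xi_j\le r_j. \tag{5}$$

Assume from now on that $\gamma\le\alpha^2/(2K)=\alpha/(2n)$. Let $\pi_t$ be the density of $\mathcal P_t$ with respect to a common dominating measure. For $j\le J$, let $\nu_j$ be the measure with density $\min_{t<2n_j}\pi_t$. This is the part of $\mathcal P_0$ that has been present since the beginning of block $j$. Put $\nu_j=0$ for $j>J$.

We have $\pi_0-\min_{t<2n_j}\pi_t\le\sum_{t<2n_j-1}(\pi_t-\pi_{t+1})_+$. Integrating this for $j\le J$, and using $\alpha2^j\ge1$ for $j>J$, we get
$$\mathcal P_0\ge\nu_0\ge\nu_1\ge\cdots,\qquad 1-\nu_j(\mathcal X)\le\alpha2^j\quad\text{for all }j\ge0. \tag{6}$$

We need two lemmas, whose proofs are in the appendix. The first uses symmetrization [14] with an enlarged second sample [5]. We will apply it to the family $\{f\Delta c:f\in\mathcal C\}$, which has the same VC-dimension as $\mathcal C$.

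**Lemma 9** *Let $\sigma$ be a measure of mass at most one. Make $N$ independent draws, each falling in a set $S$ with probability $\sigma(S)$ and blank with probability $1-\sigma(\mathcal X)$. Let $\#S$ count the draws in $S$. Let $D\ge\max\{d,N\sigma(\mathcal X)\}$, let $\xi>0$, and let $R>2$ be an integer. Each of the following holds with probability at least $1-2^{-\xi}$, simultaneously for all $S$ in a given family of VC-dimension at most $d$.*

*1. $N\sigma(S)\le2\big(\#S+d\log(2eD/d)+\xi\big)$.*

*2. $\#S\cdot\log(R/2)\le RN\sigma(S)+d\log(eRD/d)+\xi$.*

The second lemma concerns minimizing disagreements over a cover, as in [1, 4]. For a sequence of instances, let $\rho(f,f')$ be the number of positions where $f$ and $f'$ differ. The procedure $\mathrm{Select}(\mathcal V,r)$ first chooses, without looking at the labels, a maximal subset of $\mathcal V$ whose pairwise $\rho$-distances exceed $r$. It then returns a member of this subset that disagrees with the fewest labels.

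**Lemma 10** *Fix a sequence of instances and a class $\mathcal V\ni c$ of VC-dimension at most $d$. Suppose there is a set of at most $K2^{2j+g+1}$ positions outside which every $f\in\mathcal V$ differs from $c$ at most $r_j/4$ times. Then, with probability at least $1-2^{-\xi_j}$ over the noise, $\hat f=\mathrm{Select}(\mathcal V,r_j)$ satisfies $\rho(\hat f,c)\le4r_j$.*

We check the size condition with the following instance of the Chernoff bound.

**Fact 2:** A sum of independent indicators with mean at most $K2^{2j+g}$ exceeds $K2^{2j+g+1}$ with probability at most $\exp(-K2^{2j+g}/3)\le2^{-\xi_j}$.

**Theorem 11** *Every class $\mathcal C$ of VC-dimension at most $d$ satisfies*
$$\gamma_{\rm kn}(\mathcal C)=\Omega\Big(\frac{\epsilon^2(1-2\eta)^2}{d+\log(1/\delta)}\Big).$$

*Proof.* Take $K$ to be the least multiple of $\alpha$ that is at least $K_0$. Let $\varphi_j=d\nu_j/d\mathcal P_0$, and define the disjoint regions
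$$A_j=\{\varphi_j\ge1/2>\varphi_{j+1}\},\qquad j=0,\dots,J.$$
By (6), $\mathcal P_0(\varphi_j<1/2)\le\alpha2^{j+1}$. So the regions cover all but mass $2\alpha$, and $\mathcal P_0(A_j)\le\alpha2^{j+2}$.

Let $\sigma_j(S)=\mathcal P_0(S\cap A_j)/2$. For each $t$ in block $j$ we have $\sigma_j\le\nu_j\le\mathcal P_t$. The learner keeps example $t$ with probability $(d\sigma_j/d\mathcal P_t)(X_t)$. This produces $n_j$ draws from $\sigma_j$ in the sense of Lemma 9, with $n_j\sigma_j(\mathcal X)\le K2^{2j+1}$.

On the kept examples the learner computes $\hat f_j=\mathrm{Select}(\mathcal C,r_j)$. It outputs $H=\bigcup_j(\hat f_j\cap A_j)$.

Apply Fact 2, then Lemma 10 with the set of all kept positions, and then part 1 of Lemma 9 together with (5). Except with probability $3\cdot2^{-\xi_j}$, these give
$$n_j\sigma_j(\hat f_j\Delta c)\le2(4r_j+r_j).$$
Hence, except with probability $3\delta/4$,
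$$\mathcal P_0(H\Delta c)\le2\alpha+\sum_j\frac{20r_j}{n_j}\le24002\,\alpha<\epsilon .$$
Rounding the keeping probabilities so that finitely many random bits suffice adds an arbitrarily small amount to the failure probability. □

### 5.3 An upper bound for unknown distributions

A learner that does not know the distributions cannot form the regions $A_j$. Instead it processes the blocks from oldest to newest, and each block adds one constraint on the candidates. The analysis sorts instances by how long their mass has been present. There will be at most $\ell$ groups of long-lived instances, corresponding to the layers of Section 3, and each group costs $O(d)$.

**Theorem 12** *Every class $\mathcal C$ of VC-dimension at most $d$ satisfies*
$$\gamma_{\rm un}(\mathcal C)=\Omega\Big(\frac{\epsilon^2}{K_0+d\ell}\Big).$$
*This rate is achieved by a deterministic learning function that uses $O((K_0+d\ell)/\epsilon^2)$ examples and outputs a member of $\mathcal C$.*

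*Proof.* Take $K$ to be the least multiple of $\alpha$ that is at least $K_0+d\ell$. Let $\rho_j$ count disagreements on block $j$. The learner starts with $\mathcal V_{J+1}=\mathcal C$. For $j=J,J-1,\dots,0$ it uses block $j$ to compute
$$\hat f_j=\mathrm{Select}(\mathcal V_{j+1},r_j),\qquad \mathcal V_j=\{f\in\mathcal V_{j+1}:\rho_j(f,\hat f_j)\le4r_j\}.$$
It outputs $\hat f_0$.

For the analysis only, give each example $t$ of block $j$ a random *mark* $\tau_t\in\{j-1,\dots,J\}$ such that
$$\Pr(X_t\in S,\ \tau_t\ge l)=\nu_l(S)\qquad\text{for all }l\ge j .$$
This is possible because $\mathcal P_t\ge\nu_j\ge\nu_{j+1}\ge\cdots$. We take the marked instances to be independent of each other and of the noise.

Let $g_i=2^ig$. In block $j$, call an example *short-lived* if its mark is below $j+g$. Otherwise put it in *group $i$*, where $i\ge0$ satisfies $j+g_i\le\tau_t<j+2g_i$. Only groups with $j+g_i\le J$ can occur. Since $J\le\log(1/\epsilon)+16$, such an $i$ satisfies $2^{i+1}\le2J/g\le2+z$. So each block has at most $\ell$ groups.

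Let $E$ be the event that the following hold in every block $j$.

(a) There are at most $K2^{2j+g+1}$ short-lived examples.

(b) Part 1 of Lemma 9 holds for the examples with mark $j$, with $\sigma=\nu_j-\nu_{j+1}$, $D=K2^{2j+1}$ and $\xi=\xi_j$.

(c) Part 2 of Lemma 9 holds for each group $i$, with $\sigma=\nu_{j+g_i}-\nu_{j+2g_i}$, $D=K2^{2j+2g_i}$, $R=2^{g_i/2+1}$ and $\xi=\xi_j+i+1$.

By (6), these values of $D$ are valid, and the expected number of short-lived examples is at most $K2^{2j+g}$. Fact 2, Lemma 9 and (5) give $\Pr(E)\ge1-3\delta/4$. The event $E$ does not depend on the noise.

Say that $f\in\mathcal C$ is *$j$-good* if $\rho_l(f,c)\le8r_l$ for all $l$ with $j\le l\le J$. We derive two consequences of $E$.

First, let $f$ be $j$-good. By (b) and (5), $n_l(\nu_l-\nu_{l+1})(f\Delta c)\le18r_l$ for $j\le l\le J$. Summing over $l$ yields
$$\nu_j(f\Delta c)\le72\,r_j/n_j. \tag{7}$$

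Second, let $f$ be $(j+1)$-good, put $S=f\Delta c$, and consider group $i$ of block $j$. Since $f$ is also $(j+g_i)$-good, (7) gives
$$n_j\sigma(S)\le72\,r_{j+g_i}2^{-g_i}\le144\,g_i\,r_j\,2^{-g_i}.$$
The parameters in (c) also satisfy
$$d\log(eRD/d)+\xi\le\big(4K(j+1)+2.5\,dg_i\big)+\big(4K(j+1)+i+1\big)\le8K(j+1)+3dg_i .$$
We divide the inequality in (c) by $\log(R/2)=g_i/2$. The number of examples of group $i$ that lie in $S$ is then at most
$$576\,r_j2^{-g_i/2}+\frac{16K(j+1)}{g_i}+6d .$$
Now sum over the groups, using $g\ge28$ and $d\ell\le K$. Outside the short-lived examples, the number of positions of block $j$ where $f$ differs from $c$ is at most
$$r_j/8+2K(j+1)+6d\ell\le r_j/4. \tag{8}$$

We finish by downward induction. Suppose that $E$ holds, that $c\in\mathcal V_{j+1}$, and that every member of $\mathcal V_{j+1}$ is $(j+1)$-good. The last two conditions are trivial for $j=J$.

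Condition on all marked instances and on the labels of the older blocks. This fixes $\mathcal V_{j+1}$ and leaves the noise in block $j$ independent. By (a) and (8), Lemma 10 applies with the set of short-lived positions. So $\rho_j(\hat f_j,c)\le4r_j$ except with probability $2^{-\xi_j}$. In that case $c\in\mathcal V_j$, and every member of $\mathcal V_j$ is $j$-good by the triangle inequality.

With probability greater than $1-\delta$, therefore, $E$ holds and $\hat f_0$ is $0$-good. Then (6) and (7) give
$$\mathcal P_0(\hat f_0\Delta c)\le\alpha+72\,r_0/n_0=21601\,\alpha<\epsilon .$$
This completes the proof. □

**Corollary 13** *Let $d\ge86$, $\epsilon<1/16$, $\delta\le1/40$ and $0<\eta<1/2$.*

*1. Every class $\mathcal C$ of VC-dimension $d$ has $\gamma_{\rm kn}(\mathcal C)=\Theta(\epsilon^2/K_0)$.*

*2. If also $d\ge\log\log\log(1/\epsilon)$, then the infimum of $\gamma_{\rm un}(\mathcal C)$ over classes of VC-dimension $d$ is $\Theta\big(\epsilon^2/(K_0+d\ell)\big)$, and $\mathcal C_d$ attains this order.*

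*Proof.* 1) Theorem 11 gives one direction. For the other, Lemma 2 and the inequality $1-\mathcal H(\eta)\le(1-2\eta)^2$ account for the term $d$ in $K_0$.

For the term $\log(1/\delta)$ we use the two-point sequence of [6, Theorem 7, part 2], with a standard testing bound that also covers small $\eta$. Take two concepts that agree on $x_1$ and differ on $x_2$. Let
$$\gamma=\frac{4\epsilon^2(1-2\eta)^2}{\ln(1/(4\delta))}\le\epsilon ,$$
and let $\mathcal P_t(x_2)=(\epsilon-\gamma t)_+$, with the remaining mass on $x_1$.

Put $\beta=2\sqrt{\eta(1-\eta)}$, so that $1-\beta\le1-\beta^2=(1-2\eta)^2$. The Hellinger affinity of the two sample distributions is
$$\prod_t\big(1-(1-\beta)\mathcal P_t(x_2)\big)\ge\exp\big(-2(1-2\eta)^2\epsilon^2/\gamma\big)=\sqrt{4\delta}.$$
The two error probabilities of any test sum to at least half the squared affinity. So for one of the two targets the learner mislabels $x_2$ with probability at least $\delta$.

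2) Theorem 12 gives one direction. By part 1, $\gamma_{\rm un}(\mathcal C_d)=O(\epsilon^2/K_0)$. This suffices when $z<32$, since then $d\ell=O(K_0)$. When $z\ge32$ we have $\ell\le2\log\log(1/\epsilon)\le2^{d+1}$. Hence $\ell^{d/(d+1)}\ge\ell/2$, and Theorem 7 also gives $\gamma_{\rm un}(\mathcal C_d)=O(\epsilon^2/(d\ell))$. □

## 6 Conclusions and open problems

For a fixed target, the $\log1/\epsilon$ cost of classification noise does not carry over to the tolerable rate of drift. It vanishes when the distributions are known. When they are unknown and the noise rate and confidence are constant, the worst-case cost lies between orders $(\log\log1/\epsilon)^{d/(d+1)}$ and $\log\log1/\epsilon$.

Several questions remain. We have not determined the exponent of $\log\log1/\epsilon$ for fixed $d$. Our construction loses the factor $L^{1/(b+1)}$ in (3), where it ensures that no layer receives too many planted examples, and we do not know whether a learner can exploit such layers in general. It would also be useful to characterize the classes for which known and unknown drift differ. Finally, our adversary makes the test distribution depend on the target, so the case of a learner that knows $\mathcal P_0$ but not the earlier distributions is open.

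## A Appendix

*Proof of Lemma 9*

For part 1 set $R=2$. Extend the sample to an $N\times R$ array of independent draws whose first column is the original sample. Let $\#'S$ count the entries of the other columns that lie in $S$.

By Sauer's lemma [12], the number of patterns that the family induces on the array is at most $\sum_{i\le d}\binom Yi$, where $Y$ is the number of non-blank entries. Its expectation is at most
$$\sum_{i\le d}\frac{(RD)^i}{i!}\le(eRD/d)^d.$$

For part 1 define $\Phi(S)=(3/2)^{\#'S}\,2^{-\#S}$, and for part 2 define $\Phi(S)=(R/2)^{\#S}\,2^{-\#'S}$. In both cases $\Phi(S)$ is a product of one factor for each row.

Permute each row independently and uniformly at random. This does not change the distribution of the array. Consider a row with $w$ entries in $S$. In part 1 its factor has mean $1$, $1$ or $3/4$ for $w=0,1,2$. In part 2 its factor has mean
$$\frac wR\cdot\frac R2\cdot2^{-(w-1)}+\Big(1-\frac wR\Big)2^{-w}\le(w+1)2^{-w}\le1 .$$
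Bounding the supremum by the sum over patterns gives $E[\sup_S\Phi(S)]\le(eRD/d)^d$.

By Jensen's inequality, applied to the added columns, the same bound holds with $\#'S$ replaced by its mean $(R-1)N\sigma(S)$. Both claims now follow from Markov's inequality on taking logarithms. For part 1 we also use $\log(3/2)>1/2$. □

*Proof of Lemma 10*

Let $\mathcal F$ be the subset chosen by Select. Any two of its members differ in more than $r_j/2$ of the distinguished positions. If $|\mathcal F|\ge2$, Lemma 1 gives
$$|\mathcal F|\le e(d+1)\Big(\frac{8eK2^{2j+g}}{r_j}\Big)^d\le2^{d(2j+g+3)},$$
and the final bound also holds if $|\mathcal F|=1$. Since $g\le30\log(1/\eta)$ and $\log(1/\eta)\ge1$,
$$\log|\mathcal F|+\xi_j\le36\,(d+\log(1/\delta))\,(j+1)\log(1/\eta). \tag{9}$$

By maximality, some $f^*\in\mathcal F$ has $\rho(f^*,c)\le r_j$. Consider $f\in\mathcal F$ with $\rho(f,c)>4r_j$. Let $a$ count the positions where $f$ differs from $c$ and $f^*$ does not, and let $a'$ count those where the reverse holds. Then $a-a'>3r_j$ and $a'\le r_j$, so $a-3a'>r_j$.

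Let $\Gamma$ be the number of noisy labels that disagree with $f^*$ minus the number that disagree with $f$. Select can return $f$ only if $\Gamma\ge0$. With $\beta=2\sqrt{\eta(1-\eta)}$, independence of the noise gives
$$\Pr(\Gamma\ge0)\le E\Big[\Big(\frac{1-\eta}{\eta}\Big)^{\Gamma/2}\Big]=\beta^{a}\Big(\frac{2-\beta^2}{\beta}\Big)^{a'}\le\beta^{\,a-3a'}\le\beta^{\,r_j},$$
where we used $\beta^2(2-\beta^2)\le1$.

If $\eta\ge1/16$, then $\log(1/\beta^2)\ge1-\beta^2=(1-2\eta)^2$ and $\log(1/\eta)\le4$. If $\eta<1/16$, then $\log(1/\beta^2)\ge\log(1/\eta)-2\ge\frac12\log(1/\eta)$. In both cases $\log(1/\beta)\ge\frac18(1-2\eta)^2\log(1/\eta)$. As $K\ge K_0$, it follows that
$$r_j\log(1/\beta)\ge37\,(d+\log(1/\delta))\,(j+1)\log(1/\eta).$$
Together with (9) this shows $|\mathcal F|\,\beta^{r_j}\le2^{-\xi_j}$. A union bound over $f$ completes the proof. □
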